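\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\rs}{\rho^\star}
\newcommand{\rh}{\widehat\rho}
\newcommand{\setM}{\mathbb{M}}
\newcommand{\setD}{\mathbb{D}}

\title{Polynomial-Time Quantum State Tomography for All Matrix Product Operator States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum state tomography (QST) of $n$ qudits of dimension $d$ needs exponential resources unless the state is structured. For states given by matrix product operators (MPOs) of bond dimension $r$, Qin et al.\ showed that $O(nd^2r^2\log n/\epsilon^2)$ copies suffice for error $\epsilon$ in the Frobenius norm. The algorithms they analyze take time exponential in $n$. Known efficient methods need further assumptions, such as purity or reconstructibility from local marginals.

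We give a quantum algorithm that recovers \emph{every} MPO state in time polynomial in $n$, $d$, $r$ and $1/\epsilon$. It uses joint measurements on $O(ndr\,\epsilon^{-4}\log(nr/\epsilon))$ copies, and $\epsilon^{-4}$ can be replaced by $s/\epsilon^2$ for states of rank $s$. At fixed accuracy, or at fixed rank, this is optimal up to logarithmic factors among all measurement strategies. The guarantee holds on a convex class that contains arbitrary mixtures of MPO states, and on that class we prove a lower bound that matches it in all four parameters, up to logarithmic factors. A variant of the algorithm competes with the best MPO approximation of an arbitrary state.
\end{abstract}

\section{Introduction}

A density matrix on $n$ qudits is a positive semidefinite (PSD) matrix $\rs\in\C^{d^n\times d^n}$ of trace one. Quantum state tomography (QST) asks for a classical description of $\rs$, given independent copies of it. Without prior knowledge, both the number of copies and the length of the answer are exponential in $n$.

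The standard prior for a chain of qudits is that $\rs$ is a matrix product operator (MPO) of bond dimension at most $r$:
\begin{equation}\label{eq:mpo}
\rs(i_1\cdots i_n,\,j_1\cdots j_n)=X_1^{i_1,j_1}\cdots X_n^{i_n,j_n},\qquad X_\ell^{i_\ell,j_\ell}\in\C^{r_{\ell-1}\times r_\ell},
\end{equation}
with $r_0=r_n=1$ and all $r_\ell\le r$. We write $\setM_r$ for the set of density matrices of this form. They are specified by $O(nd^2r^2)$ parameters.

A bound of $O(n^3d^2r^2\log n/\epsilon^2)$ copies for Frobenius error $\epsilon$ on all of $\setM_r$ was proved in \cite{haar}. Qin, Jameson, Goldar, Wakin, Gong and Zhu \cite[Theorem 2]{source} lowered it to $O(nd^2r^2\log n/\epsilon^2)$, using spherical designs and constrained least squares. Later work treats projected classical shadows \cite{pcs}, factorized models \cite{factor} and noisy measurements \cite{noisy}. These results do not give polynomial running time. They concern either the global minimizer of a nonconvex problem or a procedure that handles exponentially large arrays, as do the spectral and gradient methods analyzed in \cite{source}.

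Efficient recovery is known under additional hypotheses. The methods of \cite{baumgratz,fanizza} need local marginals to determine the state, and the error bounds of \cite{fanizza} depend on the singular values of certain correlation matrices. The analysis of online Riemannian gradient descent in \cite{cai} involves a condition number. Pure matrix product states (MPSs) can be learned without such hypotheses \cite{cramer}, and so can states of bounded MPS extent \cite{extent}. One can also find a pure MPS that has nearly optimal fidelity with a given mixed state \cite{bakshi,proper}, but this does not reconstruct the mixed state.

\subsection{Main contributions}

These results leave two questions:
\begin{enumerate}
\item \emph{Can all MPO states be recovered in polynomial time, counting both the measurements and the classical processing?}
\item \emph{Can this be done with no more copies than the inefficient estimators use?}
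\end{enumerate}
We answer the first positively. We answer the second positively at fixed accuracy, where we in fact save a factor of about $dr$. Table~\ref{tab} gives a comparison.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.6}
\centering
\caption{Guarantees for Frobenius error $\epsilon$. Here $L=\log(nr/\epsilon)$.}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
Result & States & Number of copies & Polynomial time\\ \hline
Haar random bases \cite{haar} & $\setM_r$ & $O(n^3d^2r^2\log n/\epsilon^2)$ & no\\ \hline
Spherical designs \cite{source} & $\setM_r$ & $O(nd^2r^2\log n/\epsilon^2)$ & no\\ \hline
Theorem~\ref{thm:main} & $\setM_r$ and its convex hull & $O(ndrL/\epsilon^4)$ & yes\\ \hline
Theorem~\ref{thm:main} & the same, with rank at most $s$ & $O(ndrsL/\epsilon^2)$ & yes\\ \hline
\end{tabular}
\end{table}

\emph{Our first contribution, stated in Section~\ref{sec:recovery}, is a polynomial-time recovery guarantee that assumes nothing about rank, conditioning or correlation length.} It uses only one consequence of \eqref{eq:mpo}: across every cut of the chain, $\rs$ is at most $\sqrt r$ times its left marginal tensored with the identity. For the class of all states with this property, we determine the number of copies up to logarithmic factors.

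\emph{Our second contribution, described in Section~\ref{sec:alg}, is a way to compress an unknown state site by site while using the same copies at every site.} Sequential compression comes from Cramer et al.\ \cite{cramer}. Its use on mixed inputs by Bakshi et al.\ \cite{bakshi} is the closest antecedent of our algorithm. Both spend fresh copies at each site, where the error must be $O(1/n)$, so their cost is at least quadratic in $n$. We instead divert a small fraction of the copies with a weak measurement. The other copies remain exactly independent and undergo a known linear filter. A feedback rule adjusts the measurement until the filter has suppressed all but a few directions.

The feedback rule adapts the recursive preconditioning used in private covariance estimation \cite{klsu}. Charging a spectral error to lost trace is the idea behind Frequent Directions \cite{liberty}. Learning a state while disturbing few of its copies was studied for pure states in \cite{regret}. Our measurement of the diverted copies is the reduction of Pelecanos, Spilecki, Tang and Wright \cite{pstw,pstw2}, which combines random purification \cite{twz} with Hayashi's measurement \cite{hayashi}.

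Two limitations should be noted. Our copy bounds use quantum memory and joint measurements, whereas \cite{source} measures one copy at a time. Also, when both the rank and $\epsilon^{-2}$ exceed about $dr$, the inefficient estimator of \cite{source} has the smaller copy bound.

\subsection{Notation}

The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\langle X,Y\rangle=\tr(X^\dagger Y)$. Eigenvalues $\lambda_i$ and singular values $s_i$ are listed in decreasing order and padded with zeros. Inverses of PSD matrices are taken on their support. We assume $n,d\ge2$. Constants in $O$, $\Omega$ and $\gtrsim$ are universal.

Cut $\ell$ separates the first $\ell$ qudits from the rest, and $\rho_{[\ell]}$ is the marginal of $\rho$ on those qudits. The \emph{unfolding} of an operator across a cut is the matrix whose rows carry the two left indices and whose columns carry the two right indices. Its rank is the \emph{operator Schmidt rank}, which multiplication by product operators cannot increase. An operator has bond dimension at most $r$ exactly when this rank is at most $r$ at every cut \cite{oseledets}. We omit identity factors on unaffected qudits.

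\section{Measurements on a Poisson Number of Copies}\label{sec:meas}

We draw the number of copies at random, which makes the groups produced by a measurement independent. Fix an intensity $\mu>0$.

\begin{defi}
Let $\tau\succeq0$. A \emph{supply} of $\tau$ consists of $m$ copies of $\tau/\tr(\tau)$, where $m$ is Poisson with mean $\mu\tr(\tau)$. Its state is $e^{-\mu\tr(\tau)}\bigoplus_{m\ge0}(\mu\tau)^{\otimes m}/m!$.
\end{defi}

Tracing out the same subsystem from each copy gives a supply of the marginal. By an \emph{instrument} $\{B,C\}$ we mean a two-outcome measurement whose Kraus operators satisfy $B^\dagger B+C^\dagger C=I$.

\begin{lemma}\label{lem:split}
Apply an instrument $\{B,C\}$ to each copy in a supply of $\tau$, and sort the copies by outcome. The result is the tensor product of a supply of $B\tau B^\dagger$ and a supply of $C\tau C^\dagger$.
\end{lemma}
\begin{proof}
The component with $a$ first outcomes and $b$ second outcomes is
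\[
e^{-\mu\tr(\tau)}\frac{\mu^{a+b}}{(a+b)!}\binom{a+b}{a}(B\tau B^\dagger)^{\otimes a}\otimes(C\tau C^\dagger)^{\otimes b}.
\]
It factorizes because $\tr(\tau)=\tr(B\tau B^\dagger)+\tr(C\tau C^\dagger)$.
\end{proof}

On a supply, the measurement of \cite{pstw,hayashi} has an exactly Gaussian description.

\begin{lemma}\label{lem:gauss}
There is a measurement on a supply of $\tau\in\C^{D\times D}$ whose outcome is distributed as
\begin{equation}\label{eq:Z}
Z=\sqrt\mu\,\tau^{1/2}U+N,
\end{equation}
where $U$ is a Haar random unitary and $N$ is an independent $D\times D$ matrix of i.i.d.\ standard complex Gaussians. If $P$ projects onto the leading $\min\{K,D\}$ left singular vectors of $Z$, then
\begin{equation}\label{eq:pca}
\E\|(I-P)\tau(I-P)\|\le2\lambda_{K+1}(\tau)+\frac{80D}{\mu}.
\end{equation}
Moreover,
\begin{equation}\label{eq:frob}
\E\Big\|\frac{ZZ^\dagger-DI}{\mu}-\tau\Big\|_F^2=\frac{2D\tr(\tau)}{\mu}+\frac{D^3}{\mu^2}.
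\end{equation}
\end{lemma}

Appendix~\ref{app:gauss} contains the proof and a polynomial-size implementation.

\section{Stable Recovery in Polynomial Time}\label{sec:recovery}

For $\kappa\ge1$, let $\setD_\kappa$ be the set of density matrices satisfying
\begin{equation}\label{eq:dom}
\rho\preceq\kappa\,\rho_{[\ell]}\otimes I\qquad\text{for }\ell=1,\dots,n.
\end{equation}
This set is convex. For $\kappa=1$, condition \eqref{eq:dom} is the reduction criterion, which all separable states satisfy \cite{reduction}. More generally, it holds when the Schmidt number at each cut is at most $\kappa$ \cite{schmidt}. We show that it also follows from a bound on the operator Schmidt rank.

\begin{lemma}\label{lem:dom}
We have $\setM_r\subseteq\setD_{\sqrt r}$. Also, every $\rho\in\setD_\kappa$ satisfies $\rank(\rho_{[\ell]})\le\kappa\rank(\rho)$ for all $\ell$.
\end{lemma}

See Appendix~\ref{app:dom} for the proof. A maximally entangled state of Schmidt rank $\sqrt r$ shows that the constant is sharp.

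\paragraph*{Main results}
In the next theorem $s$ is a known upper bound on the rank. The choice $s=d^n$ imposes no restriction.

\begin{theorem}[Stable recovery in polynomial time]\label{thm:main}
Let $\kappa,s\ge1$ and $0<\epsilon\le1$. There is a quantum algorithm with running time $\mathrm{poly}(n,d,\kappa,1/\epsilon)$ that takes
\begin{equation}\label{eq:main}
M=O\Big(\frac{nd\kappa^2}{\epsilon^2}\,\min\Big\{s,\frac1{\epsilon^2}\Big\}\log\frac{n\kappa}{\epsilon}\Big)
\end{equation}
copies of any $\rs\in\setD_\kappa$ of rank at most $s$ and outputs a density matrix $\rh$ in MPO form. With probability at least $2/3$,
\[
\|\rh-\rs\|_F\le\epsilon.
\]
In particular, $O(ndr\,\epsilon^{-4}\log(nr/\epsilon))$ copies and polynomial time suffice for every state in $\setM_r$, and for every mixture of such states.
\end{theorem}

The proof is in Appendix~\ref{app:main}. To reach failure probability $\delta$ with error $3\epsilon$, repeat the algorithm $O(\log(1/\delta))$ times and return an output that is within $2\epsilon$ of more than half of the outputs. Frobenius distances between MPOs are computable in polynomial time \cite{oseledets}.

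With different parameters, the same algorithm tolerates an incorrect model.

\begin{theorem}[Recovery of approximate MPOs]\label{thm:agn}
Let $\rs$ be any density matrix, and let $\Delta$ be its Frobenius distance from the set of all MPOs of bond dimension at most $r$, PSD or not. For $0<\epsilon\le1$, an algorithm with running time $\mathrm{poly}(n,d,r,1/\epsilon)$ uses $O(ndr^2\epsilon^{-4}\log(nr/\epsilon))$ copies and outputs a density matrix $\rh$ in MPO form. With probability at least $2/3$,
\[
\|\rh-\rs\|_F^2\le2\Delta^2+\epsilon^2.
\]
\end{theorem}

The proof is in Appendix~\ref{app:agn}.

\paragraph*{Trace distance}
As in \cite{source,coles}, a Frobenius bound yields a trace-norm bound when the spectrum decays.

\begin{cor}
When the algorithm of Theorem~\ref{thm:main} succeeds, every $k\ge1$ satisfies
\[
\|\rh-\rs\|_1\le2\sqrt k\,\epsilon+2\sum_{i>k}\lambda_i(\rs).
\]
Hence states of rank $s$ in $\setM_r$ can be recovered to trace-norm error $\zeta\le1$ from $O(ndrs^2\zeta^{-2}\log(nrs/\zeta))$ copies in time $\mathrm{poly}(n,d,r,s,1/\zeta)$.
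\end{cor}
\begin{proof}
The trace norm of $\rs-\rh$ is twice the sum of its positive eigenvalues. The first $k$ contribute at most $\sqrt k\,\epsilon$ to that sum. For the others, use $\lambda_i(\rs-\rh)\le\lambda_i(\rs)$. The second claim follows with $k=s$ and $\epsilon=\zeta/(2\sqrt s)$.
\end{proof}

Some restriction of this kind is to be expected for efficient algorithms. Noisy parity distributions are diagonal states in $\setM_2$, and learning them in total variation is believed to be hard \cite{kearns}.

\paragraph*{Lower bound}
The following bounds allow arbitrary joint measurements, biased estimators and unlimited computation.

\begin{theorem}[Lower bounds for all measurements]\label{thm:lower}
Let $0<\epsilon\le1/15$. Suppose that a procedure uses $M$ copies and attains Frobenius error at most $\epsilon$ with probability at least $2/3$ on every state in a given class.
\begin{enumerate}
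\item[(a)] If the class is $\setM_r$, with $r\ge16$ and $n\ge2\log_2r$, then
\[
M\gtrsim\frac{n}{\epsilon^2\log r}\Big(dr+\min\Big\{dr^2,\frac1{\epsilon^2}\Big\}\Big).
\]
The first term is already required by the pure states in $\setM_r$.
\item[(b)] If the class is $\setD_\kappa$, with $\kappa\ge5$ and $n\ge2\log_2(\kappa/\epsilon)$, then
\[
M\gtrsim\frac{nd\kappa^2}{\epsilon^4\log(\kappa/\epsilon)}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Up to logarithmic factors, part (b) matches \eqref{eq:main} on $\setD_\kappa$, and part (a) matches it on $\setM_r$ whenever $\epsilon$ or $s$ is fixed. Taking $d=2$ and $\epsilon=1/r$ in (a) shows that a bound of the form $ndr/\epsilon^c$ times logarithms, valid on all of $\setM_r$, must have $c\ge3$. Our upper bound does not conflict with the parameter-counting lower bound in \cite[Theorem 3]{source}, which concerns unbiased estimation in trace norm.

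\section{A Sequential Algorithm for MPO-based QST}\label{sec:alg}

The algorithm has positive integer parameters $K$ and $R$, in addition to $\mu$. It first finds a subspace of dimension at most $4K$, and then estimates the state inside that subspace.

\paragraph*{Compression}
Start with a supply of $\rs$. Give each copy a \emph{working register}, initially of dimension one. For $\ell=1,\dots,n$, carry out the following steps.
\begin{enumerate}
\item Absorb qudit $\ell$ of each remaining copy into its working register, which now has dimension $D\le4dK$. Set $G_0=2^{-R/4}I_D$.
\item For $t=0,\dots,R$, apply the instrument
\[
\{G_tC_t,\;C_t\},\qquad C_t=(I+G_t^\dagger G_t)^{-1/2},
\]
to each working register, and remove the copies that give the first outcome. If $t<R$, measure the removed working registers as in Lemma~\ref{lem:gauss}. With $P_t$ the resulting projector, set
\[
G_{t+1}=H_tG_t,\qquad H_t=\tfrac1{\sqrt2}P_t+\sqrt2\,(I-P_t).
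\]
\item Let the columns of $W$ be the $\min\{4K,D\}$ right singular vectors of $G_R$ with the smallest singular values. Apply $\{I-WW^\dagger,\,W^\dagger\}$ to each working register, and remove the copies that give the first outcome.
\end{enumerate}
Step 2 weakens the measurement in the directions where many copies are being removed, and strengthens it elsewhere.

A copy that survives site $\ell$ has undergone the known contraction $A_\ell=W^\dagger C_R\cdots C_0$. Put $A=A_n\cdots A_1$. Starting from $S_0=1$, compute thin QR factorizations
\[
(S_{\ell-1}\otimes I_d)A_\ell^\dagger=V_\ell S_\ell.
\]
Then $V=V_1\cdots V_n$ is an isometry with at most $4K$ columns, and $A^\dagger=VS_n$. Only the factors $V_\ell$ are stored.

\paragraph*{Estimation}
Take a second supply of $\rs$. Apply $\{I-V_\ell V_\ell^\dagger,V_\ell^\dagger\}$ for $\ell=1,\dots,n$, and keep the copies that always give the second outcome. They form a supply of $\sigma=V^\dagger\rs V$. Let $\widetilde\sigma$ be the estimate in \eqref{eq:frob}, and let $\widehat\sigma$ be its Frobenius projection onto the PSD matrices of trace at most one. Output
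\begin{equation}\label{eq:out}
\rh=V\widehat\sigma V^\dagger+\big(1-\tr(\widehat\sigma)\big)\frac{I}{d^n}.
\end{equation}
This is a density matrix of bond dimension at most $16K^2+1$. If positivity of the output is not required and $\rs\in\setM_r$, Lemma~\ref{lem:round} lowers the bond dimension to $2r$ and increases the error by a factor of at most $1+\sqrt2$.

\paragraph*{Loss during compression}
Call each of the $n(R+2)$ points at which a copy can be removed during compression an \emph{exit}. Suppose exit $j$ occurs at site $\ell_j$. Let $T_j$ be the product of the Kraus operators applied to a copy that leaves there. It maps the first $\ell_j$ qudits to the working register. Define
\[
\tau_j=T_j\rs_{[\ell_j]}T_j^\dagger,\qquad\Lambda=\sum_j\|\tau_j\|,\qquad Q=I-VV^\dagger.
\]

\begin{lemma}\label{lem:sweep}
For every density matrix $\rs$, every run satisfies
\begin{equation}\label{eq:Q}
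Q\preceq\sum_jT_j^\dagger T_j\preceq I.
\end{equation}
Furthermore,
\begin{equation}\label{eq:loss}
\E\Lambda\le\frac8K+2n\,2^{-R/2}+\frac{1280\,ndKR}{\mu}.
\end{equation}
The term $8/K$ can be omitted if every $\rs_{[\ell]}$ has rank at most $K$.
\end{lemma}

The proof is in Appendix~\ref{app:sweep}. The lemma allows almost all copies to be removed, as must happen for a very mixed state. It asserts that the removed parts have small marginals in spectral norm, and \eqref{eq:dom} converts this into a small recovery error.

\section{Conclusion}

Every MPO state can be recovered in the Frobenius norm in polynomial time. At fixed accuracy the algorithm uses $O(ndr\log(nr))$ copies, which no measurement strategy can improve by more than logarithmic factors. On the larger class $\setD_\kappa$, its dependence on the accuracy is optimal in the same sense. We do not know whether, on $\setM_r$, the exponent $4$ of $1/\epsilon$ can be lowered toward $3$ while keeping the dependence on $r$ linear. We also do not know whether polynomial time is compatible with $\mathrm{poly}(n,d,r)/\epsilon^2$ copies when the rank is unrestricted.

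\appendices

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

We use the following result on random purification \cite{twz,pstw}. For all $m$ and $D$, there is a channel that maps $\omega^{\otimes m}$ to $\E_U(\psi_U\psi_U^\dagger)^{\otimes m}$ for every density matrix $\omega$ on $\C^D$. Here $\psi_U=\vc(\omega^{1/2}U)\in\C^{D^2}$ and $U$ is Haar random. The channel can be implemented to diamond-norm error $\xi$ in time $\mathrm{poly}(m,D,1/\xi)$.

\paragraph*{The measurement}
Apply this channel to the $m$ copies of $\omega=\tau/\tr(\tau)$. The output lies in the symmetric subspace, which has an orthonormal basis indexed by occupation numbers $k=(k_1,\dots,k_{D^2})$ with sum $m$. In this basis, $\psi^{\otimes m}$ has coefficients $\sqrt{m!}\prod_i\psi_i^{k_i}/\sqrt{k_i!}$.

Store each $k_i$ in its own register. Measure that register with the heterodyne measurement, whose effects are
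\[
\pi^{-1}e^{-|z|^2}v_zv_z^\dagger\,d^2z,\qquad v_z=\big(z^k/\sqrt{k!}\big)_{k=0}^m,\quad z\in\C.
\]
Arrange the outcomes in a matrix $Z$. By the multinomial theorem, its density given $m$ and $U$ is
\[
\pi^{-D^2}e^{-\|Z\|_F^2}\,|\langle Z,\omega^{1/2}U\rangle|^{2m}/m!.
\]
Put $Y=\sqrt\mu\,\tau^{1/2}U$. Averaging over the Poisson variable $m$ gives
\[
\pi^{-D^2}e^{-\|Z\|_F^2-\|Y\|_F^2}\sum_{m\ge0}\frac{|\langle Z,Y\rangle|^{2m}}{(m!)^2}
=\int_0^{2\pi}\pi^{-D^2}e^{-\|Z-e^{i\theta}Y\|_F^2}\,\frac{d\theta}{2\pi}.
\]
The phase is absorbed into $U$, which proves \eqref{eq:Z}. The formula also covers $\tau=0$, where $m=0$.

\paragraph*{Error bounds}
Weyl's inequality gives
\[
\sqrt\mu\,\|(I-P)\tau^{1/2}\|\le s_{K+1}(Z)+\|N\|\le\sqrt{\mu\lambda_{K+1}(\tau)}+2\|N\|.
\]
The norm of a real standard Gaussian $D\times D$ matrix has mean at most $2\sqrt D$ \cite{vershynin}, and variance at most one by the Gaussian Poincar\'e inequality. Separating real and imaginary parts gives $\E\|N\|^2\le10D$. Squaring the last display now proves \eqref{eq:pca}.

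Next,
\[
ZZ^\dagger-DI-\mu\tau=YN^\dagger+NY^\dagger+(NN^\dagger-DI).
\]
The three terms are uncorrelated, because the law of $N$ is invariant under multiplication by a phase. The first two each have expected squared Frobenius norm $D\mu\tr(\tau)$. Each of the $D^2$ entries of the third is centered and has variance $D$. This proves \eqref{eq:frob}.

\paragraph*{Implementation}
Consider the isometry
\[
|k\rangle\mapsto\sum_i\sqrt{k_i/m'}\;|i\rangle|k-e_i\rangle,\qquad m'=\sum_ik_i.
\]
It consists of a controlled state preparation on $D^2$ levels and a controlled decrement. Applied $m$ times, it turns occupation numbers into the corresponding symmetric basis vector. Running this circuit backwards gives the required change of basis.

Round each heterodyne outcome to a grid of inverse-polynomial spacing in a disc of polynomial radius, with one extra outcome for the exterior. The exterior has exponentially small probability. The rounded measurement has polynomially many outcomes on a space of dimension $m+1$, so generic circuit synthesis implements it in polynomial time.\hfill$\square$

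\section{Proof of Lemma~\ref{lem:dom}}\label{app:dom}

Fix a cut $\ell$ and put $\omega=\rho_{[\ell]}^{-1/2}\rho\,\rho_{[\ell]}^{-1/2}$. The support of $\rho$ lies in that of $\rho_{[\ell]}\otimes I$, so \eqref{eq:dom} at this cut is equivalent to $\|\omega\|\le\kappa$. The left marginal of $\omega$ is the projector onto the support of $\rho_{[\ell]}$. Therefore
\[
\rank(\rho_{[\ell]})=\tr(\omega)\le\|\omega\|\rank(\rho),
\]
which gives the second claim.

Now let $\rho\in\setM_r$. Reshape the eigenvectors of $\omega$ across the cut to write
\[
\omega=\sum_i\vc(E_i)\vc(E_i)^\dagger,\qquad\|E_1\|_F^2=\|\omega\|,\qquad\sum_iE_iE_i^\dagger\preceq I.
\]
The matrix of the linear map $Y\mapsto\sum_iE_iYE_i^\dagger$ is the unfolding of $\omega$, so this map has rank at most $r$.

Choose a contraction $U$ with $\tr(E_1U)=\|E_1\|_1$, and define
\[
\Theta(X)=\sum_i(E_iU)X(E_iU)^\dagger.
\]
This is a linear map of rank at most $r$ from the operators on the left system to themselves. It is completely positive and $\Theta(I)\preceq I$, so it is a contraction for the spectral norm. It therefore has at most $r$ nonzero eigenvalues, each of modulus at most one.

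The trace of $\Theta$ as a linear map equals $\sum_i|\tr(E_iU)|^2$. It follows that $\|E_1\|_1^2\le r$. Since $\|E_1\|\le1$, we obtain
\[
\|\omega\|=\|E_1\|_F^2\le\|E_1\|\,\|E_1\|_1\le\sqrt r.\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:sweep}}\label{app:sweep}

The completeness relations of the instruments telescope to
\[
A^\dagger A+\sum_jT_j^\dagger T_j=I.
\]
Thus $A^\dagger A\preceq I$. Its range lies in that of $V$, so $A^\dagger A\preceq VV^\dagger$, and \eqref{eq:Q} follows. In particular, every run satisfies
\begin{equation}\label{eq:mass}
\sum_j\tr(\tau_j)\le1.
\end{equation}

\paragraph*{Step 1: Independence}
All choices made by the algorithm are functions of the earlier outcomes $Z$. Conditional on those outcomes, the remaining copies form a supply of $F\rs F^\dagger$, where $F$ is the product of their Kraus operators so far. This follows by induction from Lemma~\ref{lem:split}: the removed and remaining groups are in a product state, so measuring the former does not affect the latter.

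Consequently, conditional on the past, the working registers removed at exit $j$ form a supply of $\tau_j$, and \eqref{eq:pca} applies to them.

\paragraph*{Step 2: A recursion at one site}
Fix a site. Relabel the matrices $\tau_j$ of its rounds as $\tau_0,\dots,\tau_R$, and that of its final truncation as $\tau_*$. Let $\sigma_t$ be the unnormalized marginal of a remaining copy on its working register before round $t$. Then
\[
\sigma_{t+1}=C_t\sigma_tC_t,\qquad\tau_t=G_t\sigma_{t+1}G_t^\dagger,\qquad\|\tau_0\|\le2^{-R/2}.
\]
For $t<R$, let $J=(I+G_{t+1}G_{t+1}^\dagger)^{-1/2}$. The singular value decomposition gives $G_{t+1}C_{t+1}=JG_{t+1}$. Hence
\[
\tau_{t+1}=JG_{t+1}\sigma_{t+1}G_{t+1}^\dagger J=JH_t\tau_tH_tJ.
\]
Put $q_t=\|(I-P_t)\tau_t(I-P_t)\|$. Since $\|J\|\le1$ and $H_t^2=\frac12P_t+2(I-P_t)$, we get
\begin{equation}\label{eq:rec}
\|\tau_{t+1}\|\le\|\tau_t^{1/2}H_t^2\tau_t^{1/2}\|\le\tfrac12\|\tau_t\|+2q_t.
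\end{equation}

\paragraph*{Step 3: The truncation}
We claim that $\|\tau_*\|\le\|\tau_R\|$. If $D\le4K$, then $\tau_*=0$.

Otherwise, each $H_t^{-1}$ has $K$ singular values equal to $\sqrt2$, and the rest equal $1/\sqrt2$. The product of its $4K$ largest singular values is $2^{-K}$. Such products are submultiplicative, since they are norms of exterior powers. For
\[
G_R^{-1}=2^{R/4}H_0^{-1}\cdots H_{R-1}^{-1},
\]
the product is therefore at most $2^{RK}2^{-RK}=1$, and so $s_{4K}(G_R^{-1})\le1$. All singular values of $G_R$ other than its $4K$ smallest are thus at least one. This gives $I-WW^\dagger\preceq G_R^\dagger G_R$, whence
\[
\|\tau_*\|=\|\sigma_{R+1}^{1/2}(I-WW^\dagger)\sigma_{R+1}^{1/2}\|\le\|G_R\sigma_{R+1}G_R^\dagger\|=\|\tau_R\|.
\]

\paragraph*{Step 4: Summation}
Sum \eqref{eq:rec} over $t<R$, multiply by two and rearrange. Together with Step 3, this yields
\[
\|\tau_*\|+\sum_{t=0}^R\|\tau_t\|\le\|\tau_R\|+\sum_{t=0}^R\|\tau_t\|\le2\|\tau_0\|+4\sum_{t<R}q_t.
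\]
Now sum over the sites and apply \eqref{eq:pca} conditionally, with $D\le4dK$:
\[
\E\Lambda\le2n\,2^{-R/2}+8\,\E\sum_j\lambda_{K+1}(\tau_j)+\frac{1280\,ndKR}{\mu}.
\]
By \eqref{eq:mass}, $\sum_j\lambda_{K+1}(\tau_j)\le\sum_j\tr(\tau_j)/K\le1/K$. If all $\rs_{[\ell]}$ have rank at most $K$, then so do all $\tau_j$, and this sum vanishes.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph*{Step 1: Error decomposition}
The output \eqref{eq:out} is the orthogonal projection of $V\widehat\sigma V^\dagger$ onto the matrices of trace one, a set that contains $\rs$. Likewise, $\widehat\sigma$ is the projection of $\widetilde\sigma$ onto a convex set that contains $\sigma$. Neither projection increases the error. By Pythagoras,
\begin{equation}\label{eq:err}
\|\rh-\rs\|_F^2\le\|\widetilde\sigma-\sigma\|_F^2+\|\rs-V\sigma V^\dagger\|_F^2\le\|\widetilde\sigma-\sigma\|_F^2+2\|Q\rs\|_F^2.
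\end{equation}
The last step uses the orthogonal decomposition $\rs-V\sigma V^\dagger=Q\rs+VV^\dagger\rs Q$.

Since $T_j$ acts only on the first $\ell_j$ qudits, \eqref{eq:dom} implies $T_j\rs T_j^\dagger\preceq\kappa\,\tau_j\otimes I$. Using $\tr(\rs)=1$ and \eqref{eq:Q}, we obtain
\begin{equation}\label{eq:bias}
\|Q\rs\|_F^2\le\|(\rs)^{1/2}Q(\rs)^{1/2}\|\le\sum_j\|T_j\rs T_j^\dagger\|\le\kappa\Lambda.
\end{equation}

\paragraph*{Step 2: Parameters}
Choose
\begin{equation}\label{eq:par}
K=\Big\lceil\kappa\min\Big\{s,\frac{640}{\epsilon^2}\Big\}\Big\rceil,\qquad
R=\Big\lceil2\log_2\frac{160n\kappa}{\epsilon^2}\Big\rceil,\qquad
\mu=\frac{2^{17}nd\kappa KR}{\epsilon^2}.
\end{equation}
If the minimum equals $s$, Lemma~\ref{lem:dom} allows us to omit $8/K$ from \eqref{eq:loss}. In either case, each remaining term of \eqref{eq:loss} is at most $\epsilon^2/(80\kappa)$.

We also have $K\le641\kappa/\epsilon^2$, so $\mu\ge K^2$. Applying \eqref{eq:frob} in dimension at most $4K$ gives
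\[
\E\|\widetilde\sigma-\sigma\|_F^2\le\frac{8K}{\mu}+\frac{64K^3}{\mu^2}\le\frac{72K}{\mu}\le\frac{\epsilon^2}{40}.
\]
Therefore
\begin{equation}\label{eq:mean}
\E\big[\|\widetilde\sigma-\sigma\|_F^2+2\kappa\Lambda\big]\le\epsilon^2/10.
\end{equation}
By \eqref{eq:err}, \eqref{eq:bias} and Markov's inequality, $\|\rh-\rs\|_F\le\epsilon$ with probability at least $9/10$.

If either supply calls for more than $2\mu$ copies, stop and output $I/d^n$. This happens with probability at most $2e^{-\mu/3}<1/100$. The algorithm thus uses at most $4\mu$ copies, which is \eqref{eq:main}.

\paragraph*{Step 3: Running time}
Each copy undergoes $O(nR)$ instruments of dimension at most $4dK$. There are $nR+1$ calls to Lemma~\ref{lem:gauss}, each on at most $2\mu$ registers. All classical matrices that are stored have polynomial size, and $\|G_t\|,\|G_t^{-1}\|\le2^R=\mathrm{poly}(n,\kappa,1/\epsilon)$.

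Finite precision requires no spectral gap. The analysis uses the choices of $P_t$, $W$ and $V$ only through
\[
\|(I-P_t)Z\|\le s_{K+1}(Z),\qquad I-WW^\dagger\preceq G_R^\dagger G_R,\qquad A^\dagger A\preceq VV^\dagger.
\]
Rounded outcomes and backward-stable factorizations give these inequalities up to an additive error $\xi$. The error bound then changes by at most $\xi\cdot\mathrm{poly}(n,d,\kappa,1/\epsilon)$. Diamond-norm errors in the polynomially many quantum operations add. A sufficiently small inverse-polynomial precision therefore leaves success probability at least $2/3$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:agn}}\label{app:agn}

Fix an exit $j$. Let $Y$ and $Y'$ be matrices of unit Frobenius norm, where $Y$ has the shape of $T_j$ and $Y'$ acts to the right of cut $\ell_j$. By Cauchy--Schwarz,
\[
|\langle Y\otimes Y',T_j\rs\rangle|\le\|Y^\dagger T_j(\rs)^{1/2}\|_F\,\|Y'(\rs)^{1/2}\|_F\le\sqrt{\tr(Y^\dagger\tau_jY)}\le\|\tau_j\|^{1/2}.
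\]
So the unfolding of $T_j\rs$ across that cut has spectral norm at most $\|\tau_j\|^{1/2}$.

Let $X$ be any MPO of bond dimension at most $r$. The unfolding of $T_jX$ has rank at most $r$, and the Eckart--Young theorem gives
\[
\|T_j(\rs-X)\|_F^2\ge\|T_j\rs\|_F^2-r\|\tau_j\|.
\]
Summing over $j$ and using both sides of \eqref{eq:Q}, we find $\|\rs-X\|_F^2\ge\|Q\rs\|_F^2-r\Lambda$. Substitution in \eqref{eq:err} gives
\[
\|\rh-\rs\|_F^2\le2\Delta^2+\|\widetilde\sigma-\sigma\|_F^2+2r\Lambda.
\]
Use \eqref{eq:par} with $\kappa=r$ and $s=\infty$. For these parameters \eqref{eq:mean} holds for every state, and the proof concludes as in Appendix~\ref{app:main}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We apply Assouad's method \cite{tsybakov} to three related families.

\paragraph*{Step 1: Construction}
Let $p,q\ge0$ be integers with $p+q+1\le n$. Form $b=\lfloor n/(p+q+1)\rfloor$ disjoint blocks of $p+q+1$ consecutive sites. In each block, allow levels $0$ and $1$ on the first $p$ and last $q$ sites, and all $d$ levels on the remaining site. A block then has $D_0=2^{p+q}d$ allowed strings.

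Let $e_0$ be the all-zero basis vector. Let $\mathcal S_j$ be spanned by the $D_0-1$ nonzero allowed strings that vanish outside block $j$. Let $\Pi$ project onto $\bigoplus_j\mathcal S_j$, which has dimension
\[
N=b(D_0-1)\ge\frac{nD_0}{4(p+q+1)}.
\]
Set $\alpha=15\epsilon\le1$ and $h=\alpha/\sqrt N$. Let $x=\sum_jx_j$, with $x_j\in\mathcal S_j$, have all $N$ coordinates in $\{\pm h\}$. Put $\psi_x=e_0+x$ and
\[
\rho_x=\frac{\psi_x\psi_x^\dagger+B_x}{z},
\]
where $B_x$ is one of
\[
\text{(i) }0,\qquad\text{(ii) }\frac\Pi N-\sum_jx_jx_j^\dagger,\qquad\text{(iii) }\frac\Pi N.
\]
The normalization $z\in[1,3]$ does not depend on $x$. In case (ii) we require $D_0\alpha^2\le1$. Then $N\|x_j\|^2\le1$, so $B_x\succeq0$.

\paragraph*{Step 2: Each family requires $\Omega(N/\epsilon^2)$ copies}
The matrix $F_x=z^{-1/2}[\,\psi_x\ \ B_x^{1/2}\,]$, viewed as a unit vector, purifies $\rho_x$. In case (ii),
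\[
B_x^{1/2}=N^{-1/2}\Big(\Pi-c\sum_jx_jx_j^\dagger\Big),\qquad c=\frac{1-\sqrt{1-N\|x_j\|^2}}{\|x_j\|^2}\le N,
\]
where $c$ depends on neither $x$ nor $j$. Flipping one sign changes this matrix by at most $\sqrt N\cdot2\|x_j\|\cdot2h\le4h$ in Frobenius norm.

In all three cases, vectors $x,x'$ that differ in one sign therefore satisfy $\|F_x-F_{x'}\|_F^2\le20h^2$. Suppose that $M\le1/(500h^2)$. Comparing purifications gives
\[
\tfrac12\|\rho_x^{\otimes M}-\rho_{x'}^{\otimes M}\|_1\le\sqrt{1-(1-10h^2)^{2M}}\le\sqrt{20Mh^2}\le\tfrac15.
\]
For uniformly random $x$, any guess of a given sign is then wrong with probability at least $2/5$.

On the other hand, $\rho_xe_0=(e_0+x)/z$. Guess the signs from the real part of $\rh e_0$. Each wrong sign contributes at least $h^2/9$ to $\|\rh-\rho_x\|_F^2$. When the procedure succeeds, the fraction of wrong signs is thus at most $9\epsilon^2/\alpha^2=1/25$. Its expectation is at most $1/3+1/25<2/5$, a contradiction. Hence
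\begin{equation}\label{eq:assouad}
M>\frac1{500h^2}\gtrsim\frac{nD_0}{(p+q+1)\epsilon^2}.
\end{equation}

It remains to choose $p$ and $q$ so that the states belong to the required class. For a cut inside block $j$, write $\psi_x=y+x_j$. Every string in $y$ vanishes on one side of the cut, so $y$ has Schmidt rank at most two. For a cut inside no block, the same arguments apply with $x_j=0$ and $y=\psi_x$.

\paragraph*{Step 3: Proof of (a)}
Take $p=q$, so that $x_j$ has Schmidt rank at most $2^q$.

Family (i) consists of pure states of operator Schmidt rank at most $(2+2^q)^2$. Choose the largest $q$ for which this is at most $r$. Then $D_0\gtrsim dr$ and $2q+1\le2\log_2r$, so \eqref{eq:assouad} gives the first term.

For family (ii), write
\[
z\rho_x=yy^\dagger+(yx_j^\dagger+x_jy^\dagger)-\sum_{i\ne j}x_ix_i^\dagger+\frac\Pi N.
\]
The first three terms have operator Schmidt ranks at most $4$, $4\cdot2^q$ and $2$. The last has rank at most $4$: the blocks on each side contribute one product operator, and block $j$ contributes a product projector minus $e_0e_0^\dagger$. So $\rho_x\in\setM_r$ if $4\cdot2^q+10\le r$.

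If $d\alpha^2\le1$, take the largest $q$ that satisfies this condition and $D_0\alpha^2\le1$. Then $D_0\gtrsim\min\{dr^2,\epsilon^{-2}\}$ and $2q+1\le2\log_2r$, and \eqref{eq:assouad} gives the second term. If $d\alpha^2>1$, the second term is at most a constant times the first.

\paragraph*{Step 4: Proof of (b)}
Use family (iii) and fix a cut. Let $\Psi$ be $\psi_x$ reshaped across the cut, and let $\beta$ be the left marginal of $\Pi/N$. The left marginal of $z\rho_x$ is $\Gamma=\Psi\Psi^\dagger+\beta$.

Since $\Pi$ is diagonal, $\Pi/N\preceq\beta\otimes I\preceq\Gamma\otimes I$. Also,
\[
\psi_x\psi_x^\dagger\preceq g\,\Gamma\otimes I,\qquad g=\tr(\Psi^\dagger\Gamma^{-1}\Psi).
\]
It suffices to show that $g+1\le\kappa$.

We have $\Psi^\dagger\Gamma^{-1}\Psi\preceq I$, so $g\le\rank(\Psi)$. This is at most $2+2^q$ unless the cut directly follows one of the first $p$ sites of a block $j$.

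In that remaining case, block $j$ has $a\le2^p$ allowed strings to the left of the cut. Each has at least $D_0/a-1\ge D_0/(2a)$ completions in $\mathcal S_j$. Thus $\Gamma$ dominates $D_0/(2aN)$ times the projector onto their span, and every $v$ in that span satisfies
\[
v^\dagger\Gamma^{-1}v\le\frac{2aN}{D_0}\|v\|^2.
\]
Evaluate the trace defining $g$ in an orthonormal basis in which all but two vectors are annihilated by the reshaped $y$. The two exceptional vectors contribute at most one each. On the others, $\Psi$ agrees with the reshaped $x_j$. Hence
\[
g\le2+\frac{2aN}{D_0}\|x_j\|^2\le2+2^{p+1}\alpha^2.
\]
Choose the largest $p$ and $q$ with $2^{p+1}\alpha^2\le\kappa-3$ and $2^q\le\kappa-3$. Then $\rho_x\in\setD_\kappa$, $D_0\gtrsim d\kappa^2/\epsilon^2$ and $p+q+1\le2\log_2(\kappa/\epsilon)$. Now \eqref{eq:assouad} proves (b).\hfill$\square$

\section{Auxiliary Materials}

The following classical rounding step applies the shrinkage rule of \cite{liberty} along the chain. It is not needed for Theorems~\ref{thm:main}--\ref{thm:lower}.

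\begin{lemma}\label{lem:round}
Given an MPO $Y$, polynomially many matrix products and factorizations of polynomial size yield an MPO $Y'$ of bond dimension at most $2r$ with the following property. Every MPO $X$ of bond dimension at most $r$ satisfies $\|Y-Y'\|_F\le\sqrt2\,\|Y-X\|_F$.
\end{lemma}
\begin{proof}
Regard $Y$ and $X$ as vectors $y$ and $x$ on $n$ sites of dimension $d^2$. Process $y$ from left to right with a working register, as in Section~\ref{sec:alg}. After absorbing site $\ell$, diagonalize the marginal of the current vector on that register, with eigenvalues $\lambda_i$, and put $\lambda=\lambda_{2r+1}$.

Let $B$ be diagonal in this basis, with entry $\sqrt{\lambda/\lambda_i}$ when $\lambda_i>\lambda$ and entry one otherwise. Continue with the filter $(I-B^2)^{1/2}$, keeping only its first $2r$ coordinates, since the others vanish. Define $T_\ell$, $V$ and $Q$ from these operators as before, so that \eqref{eq:Q} holds.

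The squared Schmidt coefficients of $T_\ell y$ are $\min\{\lambda_i,\lambda\}$. The largest $r$ account for at most half of their sum. Eckart--Young therefore gives $\|T_\ell(y-x)\|^2\ge\frac12\|T_\ell y\|^2$. Summing over $\ell$ and using \eqref{eq:Q}, we obtain $\|y-x\|^2\ge\frac12\|Qy\|^2$. Take $Y'$ to be the operator corresponding to $VV^\dagger y$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{haar} Z. Qin, C. Jameson, Z. Gong, M. B. Wakin, and Z. Zhu, ``Quantum state tomography for matrix product density operators,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, p. 5030, 2024.
\bibitem{source} Z. Qin, C. Jameson, A. Goldar, M. B. Wakin, Z. Gong, and Z. Zhu, ``Sample-efficient quantum state tomography for structured quantum states in one dimension,'' arXiv:2410.02583.
\bibitem{pcs} Z. Qin, J. M. Lukens, B. T. Kirby, and Z. Zhu, ``Enhancing quantum state reconstruction with structured classical shadows,'' arXiv:2501.03144.
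\bibitem{factor} Z. Qin, J. M. Lukens, B. T. Kirby, and Z. Zhu, ``Structured factorization approaches for quantum state tomography,'' arXiv:2607.01608.
\bibitem{noisy} Z. Qin, ``A unified framework for sample complexity of structured quantum state tomography under noisy observations,'' arXiv:2608.05526.
\bibitem{baumgratz} T. Baumgratz, D. Gross, M. Cramer, and M. B. Plenio, ``Scalable reconstruction of density matrices,'' \emph{Phys. Rev. Lett.}, vol. 111, 020401, 2013.
\bibitem{fanizza} M. Fanizza, N. Galke, J. Lumbreras, C. Rouz\'e, and A. Winter, ``Learning finitely correlated states: stability of the spectral reconstruction,'' arXiv:2312.07516.
\bibitem{cai} J.-F. Cai, J. Li, X. Zhang, and Y. Zhang, ``Online Riemannian gradient descent for quantum state tomography with matrix product operators,'' arXiv:2605.04533.
\bibitem{cramer} M. Cramer et al., ``Efficient quantum state tomography,'' \emph{Nat. Commun.}, vol. 1, 149, 2010.
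\bibitem{extent} S. Arunachalam and A. Dutt, ``Tomography of quantum states with bounded extent,'' arXiv:2606.07425.
\bibitem{bakshi} A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang, ``Learning the closest product state,'' in \emph{Proc. STOC}, 2025.
\bibitem{proper} C. Cedillo Vayson de Pradenne and J. Cotler, ``Proper agnostic learning of matrix product states and tree tensor networks,'' arXiv:2609.30148.
\bibitem{klsu} G. Kamath, J. Li, V. Singhal, and J. Ullman, ``Privately learning high-dimensional distributions,'' in \emph{Proc. COLT}, 2019.
\bibitem{liberty} E. Liberty, ``Simple and deterministic matrix sketching,'' in \emph{Proc. KDD}, 2013.
\bibitem{regret} J. Lumbreras, M. Terekhov, and M. Tomamichel, ``Learning pure quantum states (almost) without regret,'' arXiv:2406.18370.
\bibitem{pstw} A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, ``Mixed state tomography reduces to pure state tomography,'' arXiv:2511.15806.
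\bibitem{pstw2} A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, ``The Keyl--Werner algorithm is not optimal for spectrum estimation,'' arXiv:2607.27117.
\bibitem{twz} E. Tang, J. Wright, and M. Zhandry, ``Conjugate queries can help,'' arXiv:2510.07622.
\bibitem{hayashi} M. Hayashi, ``Asymptotic estimation theory for a finite-dimensional pure state model,'' \emph{J. Phys. A}, vol. 31, p. 4633, 1998.
\bibitem{oseledets} I. V. Oseledets, ``Tensor-train decomposition,'' \emph{SIAM J. Sci. Comput.}, vol. 33, pp. 2295--2317, 2011.
\bibitem{reduction} M. Horodecki and P. Horodecki, ``Reduction criterion of separability and limits for a class of distillation protocols,'' \emph{Phys. Rev. A}, vol. 59, p. 4206, 1999.
\bibitem{schmidt} B. M. Terhal and P. Horodecki, ``Schmidt number for density matrices,'' \emph{Phys. Rev. A}, vol. 61, 040301, 2000.
\bibitem{coles} P. J. Coles, M. Cerezo, and L. Cincio, ``Strong bound between trace distance and Hilbert--Schmidt distance for low-rank states,'' \emph{Phys. Rev. A}, vol. 100, 022103, 2019.
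\bibitem{kearns} M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie, ``On the learnability of discrete distributions,'' in \emph{Proc. STOC}, 1994.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
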